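\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{asu}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Strong Consistency and Asymptotic Normality of
Least Absolute Deviation Estimators for the 2-dimensional Sinusoidal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least absolute deviation (LAD) estimators of the amplitudes and frequencies of a
2-dimensional sinusoidal signal were studied by Roy, Mitra and Archak, who obtained
strong consistency and, by smoothing the absolute value, asymptotic normality. We give a
short, self-contained proof of both results for any number of components. It applies one
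elementary deviation bound twice. The first application locates the frequencies, and the
second gives a quadratic expansion of the LAD criterion from which the limit law follows
by completing the square. No smoothing, chaining or preliminary root-$n$ rate is needed.
The proof uses neither moments of the noise nor a derivative of its density, so it also
covers Cauchy and slash noise.

\medskip\noindent
\textbf{Keywords:} 2-dimensional sinusoidal model; asymptotic normality; heavy tailed
noise; least absolute deviation estimator; strong consistency.
\end{abstract}

\section{Introduction}

Suppose that for $1\le t\le T$ and $1\le s\le S$ we observe
\begin{equation}\label{eq:model}
y(t,s)=\sum_{k=1}^p\Big(A_k^0\cos(\lambda_k^0t+\mu_k^0s)+B_k^0\sin(\lambda_k^0t+\mu_k^0s)\Big)
+\epsilon(t,s).
\end{equation}
The number of components $p$ is given and $\epsilon(t,s)$ is random noise. The amplitudes
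$A_k^0,B_k^0$ and the frequencies $\lambda_k^0,\mu_k^0$ are to be estimated. Models of this
form describe, among other things, the periodic part of a texture image \citep{francos}.

The least squares theory goes back to \citet{walker} and \citet{hannan} in one dimension,
and to \citet{rao} and \citet{kundumitra} in two. For heavy tailed noise, \citet{kim} and
\citet{lisong} studied least absolute deviation (LAD) estimators in one dimension.
\citet{roy} gave the strong consistency and asymptotic normality theorems for LAD
estimators in \eqref{eq:model}, and \citet{naik} recently adapted their framework to
one-dimensional signals. For general nonlinear quantile regression, see \citet{oberhofer}
and \citet{ciuperca}.

The normality proof of \citet{roy} replaces the absolute value by a piecewise cubic with a
tuned bandwidth. This introduces a second estimator, which must be shown to be consistent
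and close to the first, and a random Hessian, which must be controlled at random
intermediate points. The argument is written out for $p=1$. The standard alternative for
a nonsmooth, nonconvex criterion relies on the maximal inequalities of empirical process
theory, which are proved by chaining \citep{vw}.

In this paper we show that a union bound over one grid is enough. With $n=TS$, let $v$ be
the parameter error in the normalization of the limit theorem. Once its linear term is
removed, the sum of absolute residuals fluctuates near the true value by about
$n^{-1/4}|v|^{3/2}$, while its mean grows like $|v|^2$. The factor $n^{-1/4}$ easily pays
for the logarithms lost in the union bound. Since our bound keeps the variance as a
function of the parameter, it handles all sizes of $v$ at once. The same bound gives
consistency, where a single test function for each true component replaces any case
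analysis of the fitted frequencies. The only limit theorems we quote are the
Borel--Cantelli lemma, Lindeberg's central limit theorem and Slutsky's lemma.

The ingredients are classical, and the contribution is the short route through them.
Bernstein's inequality on a grid is the method of \citet{bahadur};
\citet[Proposition~2.1]{ciuperca} applies it to nonlinear quantile criteria, with one
variance bound for a whole ball. Identity \eqref{eq:knight} is from \citet{knight}.
Showing first that the frequency error is of smaller order than the reciprocal of the
sample length is the strategy of \citet{walker} and \citet{hannan}. The final comparison
with the minimizer of a quadratic follows \citet{pollard}; see also
\citet[Theorem~3.2.16]{vw}.

Section~\ref{sec:2} fixes the notation and assumptions. Section~\ref{sec:3} contains two
lemmas and the statements for one component, Section~\ref{sec:4} the statements for
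general $p$, and Section~\ref{sec:5} concluding remarks. The theorems are proved in the
Appendix, directly for general $p$.

\section{LAD estimators and model assumptions}\label{sec:2}

Put $n=TS$, $x=(t,s)$, $z_x=(t/T,s/S)$ and $\epsilon_x=\epsilon(t,s)$. Sums over $x$ run
over the $n$ observed sites. Limits are taken as $\min\{T,S\}\to\infty$, with no condition
on $T/S$. The letter $C$ denotes constants that do not depend on $T$, $S$, $x$ or the
variable parameter
$\theta=(A_1,B_1,\lambda_1,\mu_1,\dots,A_p,B_p,\lambda_p,\mu_p)$. Write
$c_k=A_k-iB_k$, $\omega_k=(\lambda_k,\mu_k)$ and
\[
f_x(\theta)=\sum_{k=1}^p\re\big(c_ke^{i\omega_k\cdot x}\big),\qquad
h_x(\theta)=f_x(\theta)-f_x(\theta_0),
\]
where $\theta_0$ is the true value. An LAD estimator $\hat\theta$ is any measurable global
minimizer over $\Theta$ of
\[
Q(\theta)=\frac1n\sum_x|y(x)-f_x(\theta)|=\frac1n\sum_x|\epsilon_x-h_x(\theta)|.
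\]

\begin{asu}\label{as1}
$\Theta=(K\times K\times[0,\pi]\times[0,\pi])^p$ with $K\subset\mathbb R$ compact, and
$\theta_0$ lies in the interior of $\Theta$. The model has exactly $p$ components: the
$c_k^0$ are nonzero and the pairs $\omega_k^0$ are distinct.
\end{asu}

\begin{asu}\label{as2}
The $\epsilon_x$ are independent, with a common distribution function $G$ that has a
continuous density $g$ and has $0$ as its unique median.
\end{asu}

Permuting the components does not change $Q$. We therefore list the components of
$\hat\theta$ in an order that minimizes the Euclidean distance $|\hat\theta-\theta_0|$.

A labelling convention and the second sentence of Assumption~\ref{as1} are left implicit
by \citet{roy}, but the theorems are false without them. If some $c_k^0$ vanishes or two
frequency pairs coincide, a continuum of parameter values gives the same law of the data,
and no estimator is consistent at all of these values. Similarly, their limiting
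covariance presupposes $g(0)>0$, which we assume for normality only. Their further
assumptions, that $\E\epsilon_x^2<\infty$ and that $g'$ exists and is bounded, are not
needed here.

\section{Asymptotic results for one component}\label{sec:3}

We begin with two lemmas, which serve equally for every $p$. The first evaluates
trigonometric averages. Integrals in $z$ are over $[0,1]^2$.

\begin{lemma}\label{lem:avg}
Let $\varphi:[0,1]^2\to\mathbb C$ be continuously differentiable, and let
$\omega=(\lambda,\mu)$ vary with $(T,S)$ in a compact subset of $(-2\pi,2\pi)^2$. Along
any sequence with $\min\{T,S\}\to\infty$,
\[
\frac1n\sum_x\varphi(z_x)e^{i\omega\cdot x}\longrightarrow
\begin{cases}
\int\varphi(z)e^{i\alpha\cdot z}\,dz&\text{if }(T\lambda,S\mu)\to\alpha\in\mathbb R^2,\\
0&\text{if }|(T\lambda,S\mu)|\to\infty.
\end{cases}
\]
\end{lemma}

\begin{proof}
Since $\omega\cdot x=(T\lambda,S\mu)\cdot z_x$, the first case is the convergence of
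Riemann sums. For $\lambda\ne0$ the partial sums of $e^{i\lambda t}$ are bounded by
$1/|\sin(\lambda/2)|\le C/|\lambda|$, so summation by parts in $t$ bounds the average by
$C/(T|\lambda|)$. Likewise it is bounded by $C/(S|\mu|)$ for $\mu\ne0$. This gives the
second case.
\end{proof}

The second lemma is the deviation bound. For an array $Z=(Z_x)$ of bounded random
variables, define the norm
\[
\|Z\|=\Big(\sum_x\E Z_x^2\Big)^{1/2}+\max_x\,\operatorname{ess\,sup}|Z_x|.
\]

\begin{lemma}\label{lem:dev}
For each $(T,S)$ and $\theta\in\Theta$, let $Z_x(\theta)$ be a bounded measurable function
of $\epsilon_x$, and suppose that $|Z_x(\theta)-Z_x(\theta')|\le Cn|\theta-\theta'|$. Then
almost surely, for all but finitely many $(T,S)$,
\[
\Big|\sum_x\big(Z_x(\theta)-\E Z_x(\theta)\big)\Big|
\le\big(\|Z(\theta)\|+n^{-1}\big)\log^2n\qquad\text{for all }\theta\in\Theta.
\]
\end{lemma}

\begin{proof}
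Fix $\theta$ with $\|Z\|>0$ and put $Y_x=(Z_x-\E Z_x)/(2\|Z\|)$. These variables are
independent and centred, with $|Y_x|\le1$ and $\sum_x\E Y_x^2\le1/4$. From
$e^y\le1+y+y^2$ on $[-1,1]$ we get $\E\exp(\pm\sum_xY_x)\le e^{1/4}$. By Markov's
inequality,
\[
\mathbb P\Big(\Big|\sum_x(Z_x-\E Z_x)\Big|>\|Z\|\log^2n\Big)\le3e^{-(\log^2n)/2},
\]
and this also holds if $\|Z\|=0$.

Choose a grid of at most $Cn^{16p}$ points of $\Theta$ such that every point of $\Theta$
is within $n^{-4}$ of the grid. At most $n$ pairs $(T,S)$ have product $n$, and
$\sum_nn^{16p+1}e^{-(\log^2n)/2}<\infty$. The Borel--Cantelli lemma therefore gives the
assertion at the grid points, without the term $n^{-1}$. Moving $\theta$ to the nearest
grid point changes each $Z_x$ by at most $Cn^{-3}$. It thus changes the centred sum and
the norm by at most $Cn^{-2}$, and the term $n^{-1}\log^2n$ absorbs both changes for
large $n$.
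\end{proof}

For $p=1$ we drop the component index, and the results read as follows.

\begin{theorem}\label{thm:c1}
Let $p=1$. Under Assumptions~\ref{as1} and~\ref{as2}, $\hat\theta\to\theta_0$ almost
surely.
\end{theorem}

\begin{theorem}\label{thm:n1}
Let $p=1$. If Assumptions~\ref{as1} and~\ref{as2} hold and $g(0)>0$, then
\[
\sqrt{TS}\,\big(\hat A-A^0,\ \hat B-B^0,\ T(\hat\lambda-\lambda^0),\ S(\hat\mu-\mu^0)\big)
\xrightarrow{d}N_4\Big(0,\frac1{4g^2(0)}\Sigma(A^0,B^0)^{-1}\Big),
\]
where
\[
\Sigma(A,B)=\begin{pmatrix}
\frac12&0&\frac B4&\frac B4\\[3pt]
0&\frac12&-\frac A4&-\frac A4\\[3pt]
\frac B4&-\frac A4&\frac{A^2+B^2}6&\frac{A^2+B^2}8\\[3pt]
\frac B4&-\frac A4&\frac{A^2+B^2}8&\frac{A^2+B^2}6
\end{pmatrix}.
\]
\end{theorem}

Both are special cases of the theorems in the next section.

\section{Asymptotic results for multiple harmonic components}\label{sec:4}

Let $p\ge1$ be arbitrary, and let $D=\diag(1,1,T,S,\dots,1,1,T,S)$, a matrix of order
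$4p$. We prove consistency in a sharpened form, which is what the normality proof uses.

\begin{theorem}\label{thm:c}
Under Assumptions~\ref{as1} and~\ref{as2}, $D(\hat\theta-\theta_0)\to0$ almost surely. In
particular, $\hat\theta\to\theta_0$ almost surely.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:c}.
\end{proof}

\begin{theorem}\label{thm:n}
If Assumptions~\ref{as1} and~\ref{as2} hold and $g(0)>0$, then
\[
\sqrt{TS}\,D(\hat\theta-\theta_0)\xrightarrow{d}
N_{4p}\Big(0,\frac1{4g^2(0)}\Sigma^{-1}\Big),
\]
where $\Sigma$ is block diagonal with blocks
$\Sigma(A_1^0,B_1^0),\dots,\Sigma(A_p^0,B_p^0)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:n}.
\end{proof}

\section{Conclusion}\label{sec:5}

The four limit theorems of \citet{roy} follow from a trigonometric average and one
exponential bound on a grid. The proof treats the global minimizer, with no separation
imposed on the fitted frequencies and no exceptional set of true frequencies. It requires
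no moments, and so it also justifies the asymptotic variances that those authors compared
with their simulations under Cauchy and slash noise, two laws that their finite variance
assumption excludes.

\appendix
\section{Appendix}

For real $h$ and $\epsilon\ne0$, integrating the derivative of $a\mapsto|\epsilon-a|$ from
$0$ to $h$ gives
\begin{equation}\label{eq:knight}
|\epsilon-h|-|\epsilon|+h\sgn\epsilon
=2\int_0^h\big(\I_{\{\epsilon\le a\}}-\I_{\{\epsilon\le0\}}\big)\,da.
\end{equation}
The right side lies between $0$ and $2|h|\,\I_{\{|\epsilon|\le|h|\}}$. Since
$\E\sgn\epsilon_x=0$, we have
\[
m(h):=\E\big(|\epsilon_x-h|-|\epsilon_x|\big)=2\int_0^h\big(G(a)-\tfrac12\big)\,da.
\]
By Assumption~\ref{as2}, $m$ is continuous, $m(h)>0$ for $h\ne0$, and
$m(h)=g(0)h^2+o(h^2)$ as $h\to0$.

\subsection{Proof of Theorem \ref{thm:c}}\label{app:c}

\emph{Step 1: the fitted signal converges.}
On $\Theta$ the functions $h_x$ are $Cn$-Lipschitz and bounded by a constant $M$. Apply
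Lemma~\ref{lem:dev} to $Z_x(\theta)=|\epsilon_x-h_x(\theta)|-|\epsilon_x|$, for which
$\|Z(\theta)\|\le2M\sqrt n$. As $\sum_xZ_x(\hat\theta)=n\{Q(\hat\theta)-Q(\theta_0)\}\le0$,
we obtain $n^{-1}\sum_xm(h_x(\hat\theta))\to0$ almost surely. For every $\delta>0$ there is
a constant $C_\delta$ with $|h|\le\delta+C_\delta m(h)$ on $[-M,M]$. Hence
\begin{equation}\label{eq:L1}
\frac1n\sum_x|h_x(\hat\theta)|\to0\qquad\text{almost surely}.
\end{equation}

\emph{Step 2: the signal determines the parameters.}
Fix an outcome for which \eqref{eq:L1} holds. It suffices to show that every sequence with
$\min\{T,S\}\to\infty$ has a subsequence along which $D(\hat\theta-\theta_0)\to0$. Choose
the subsequence so that each $\hat c_j$ has a limit $c_j^*$, and each of the vectors
\[
\big(T(\hat\lambda_j-\lambda_k^0),\ S(\hat\mu_j-\mu_k^0)\big),\qquad 1\le j,k\le p,
\]
either has a finite limit $\alpha_{jk}$ or tends to infinity in norm. Let $J_k$ be the set
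of $j$ for which the limit is finite, and put
\[
F_k(z)=\sum_{j\in J_k}c_j^*e^{i\alpha_{jk}\cdot z}-c_k^0.
\]
Multiply the identity
\[
2h_x(\hat\theta)=\sum_{j=1}^p\big(\hat c_je^{i\hat\omega_j\cdot x}
-c_j^0e^{i\omega_j^0\cdot x}\big)+\text{complex conjugate}
\]
by the bounded function $\overline{F_k(z_x)}\,e^{-i\omega_k^0\cdot x}$, average over $x$,
and apply Lemma~\ref{lem:avg} to each term. The conjugate terms now have frequencies
$-\hat\omega_j-\omega_k^0$ and $-\omega_j^0-\omega_k^0$. These stay in a compact subset of
$(-2\pi,0)^2$, because $\omega_k^0\in(0,\pi)^2$, so those terms tend to $0$. So do the
fitted terms with $j\notin J_k$ and the true terms with $j\ne k$. The sum of the remaining
terms tends to $\int|F_k(z)|^2dz$. By \eqref{eq:L1} the limit is $0$, so $F_k\equiv0$ on
$[0,1]^2$.

Since $c_k^0\ne0$, each $J_k$ is nonempty. The $J_k$ are disjoint, since $j\in J_k$ implies
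$\hat\omega_j\to\omega_k^0$. Being $p$ disjoint nonempty subsets of $\{1,\dots,p\}$, they
are singletons, say $J_k=\{j(k)\}$. Now $F_k\equiv0$ says that $c^*_{j(k)}=c_k^0$ and
$\alpha_{j(k)k}=0$. In particular, a reordering of $\hat\theta$ converges to $\theta_0$. By
the labelling convention so does $\hat\theta$ itself, which forces $j(k)=k$. Thus
$D(\hat\theta-\theta_0)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:n}}\label{app:n}

Write $u=D(\theta-\theta_0)$, with blocks $(u_{k1},\dots,u_{k4})$, and $v=\sqrt n\,u$.

\medskip
\emph{Step 1: the linear term.}
With $w_k(z)=(u_{k3},u_{k4})\cdot z$, we have
\[
f_x(\theta)=\sum_{k=1}^p\re\Big((c_k^0+u_{k1}-iu_{k2})\,e^{iw_k(z_x)}\,
e^{i\omega_k^0\cdot x}\Big).
\]
As $z_x\in[0,1]^2$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|h_x(\theta)|\le C|u|,\qquad|h_x(\theta)-d_x\cdot u|\le C|u|^2\qquad\text{for }|u|\le1,
\end{equation}
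where the uniformly bounded vectors $d_x\in\mathbb R^{4p}$ are defined by
\[
d_x\cdot u=\sum_{k=1}^p\re\big(\ell_k(z_x)e^{i\omega_k^0\cdot x}\big),\qquad
\ell_k(z)=u_{k1}-iu_{k2}+ic_k^0w_k(z).
\]
Fix $u\in\mathbb R^{4p}$, square this expression and average over $x$.
Lemma~\ref{lem:avg} removes the terms of nonzero frequency and leaves
\[
\frac1n\sum_x(d_x\cdot u)^2\to\frac12\sum_{k}\int|\ell_k|^2dz
=\frac12\sum_{k}\int\Big[(u_{k1}+B_k^0w_k)^2+(u_{k2}-A_k^0w_k)^2\Big]dz=u^\top\Sigma u.
\]
The last equality uses $\int w_k\,dz=(u_{k3}+u_{k4})/2$ and
$\int w_k^2\,dz=(u_{k3}^2+u_{k4}^2)/3+u_{k3}u_{k4}/2$. Thus
$n^{-1}\sum_xd_xd_x^\top\to\Sigma$. Since $c_k^0\ne0$, the $\ell_k$ all vanish identically
only when $u=0$, so $\Sigma$ is positive definite. Finally,
\begin{equation}\label{eq:clt}
W:=\frac1{\sqrt n}\sum_x\sgn(\epsilon_x)\,d_x\xrightarrow{d}N_{4p}(0,\Sigma)
\end{equation}
by Lindeberg's theorem: the summands are independent, centred and bounded by $C/\sqrt n$,
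and the sum of their covariance matrices tends to $\Sigma$.

\medskip
\emph{Step 2: the remainder.}
This time take
\[
Z_x(\theta)=|\epsilon_x-h_x(\theta)|-|\epsilon_x|+\sgn(\epsilon_x)\,d_x\cdot u,
\qquad\text{so that}\qquad
n\{Q(\theta)-Q(\theta_0)\}=\sum_xZ_x(\theta)-W\cdot v.
\]
These variables are again $Cn$-Lipschitz on $\Theta$, and $\E Z_x(\theta)=m(h_x(\theta))$.
For $|u|\le1$, \eqref{eq:knight} and \eqref{eq:taylor} give
\[
|Z_x(\theta)|\le C|u|\,\I_{\{|\epsilon_x|\le C|u|\}}+C|u|^2.
\]
As $g$ is locally bounded, $\E Z_x(\theta)^2\le C|u|^3$. Hence
\begin{equation}\label{eq:norm}
\|Z(\theta)\|\le C\big(n^{1/2}|u|^{3/2}+|u|\big)
=C\big(n^{-1/4}|v|^{3/2}+n^{-1/2}|v|\big)\le Cn^{-1/4}(1+|v|^2).
\end{equation}
For the mean, \eqref{eq:taylor} gives $m(h_x(\theta))=g(0)(d_x\cdot u)^2+o(|u|^2)$ as
$u\to0$, uniformly in $x$, $T$ and $S$. With $q(v)=g(0)\,v^\top\Sigma v$, Step~1 therefore
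yields
\begin{equation}\label{eq:mean}
\sum_x\E Z_x(\theta)=q(v)+o(|v|^2)\qquad\text{as }u\to0\text{ and }\min\{T,S\}\to\infty.
\end{equation}
Let $\delta>0$. By Lemma~\ref{lem:dev}, \eqref{eq:norm} and \eqref{eq:mean}, and because
$n^{-1/4}\log^2n\to0$, there is $\rho>0$ such that, with probability tending to one,
\begin{equation}\label{eq:quad}
\big|n\{Q(\theta)-Q(\theta_0)\}-q(v)+W\cdot v\big|\le\delta(1+|v|^2)
\qquad\text{for all }\theta\in\Theta\text{ with }|u|\le\rho.
\end{equation}

\medskip
\emph{Step 3: completing the square.}
Put $\hat v=\sqrt n\,D(\hat\theta-\theta_0)$ and $v^*=\Sigma^{-1}W/(2g(0))$, so that
\[
q(v)-W\cdot v=q(v-v^*)-q(v^*).
\]
By \eqref{eq:clt}, $v^*$ is bounded in probability. Since $\theta_0$ is interior,
\eqref{eq:quad} applies at $\theta^*=\theta_0+n^{-1/2}D^{-1}v^*$ with probability tending
to one. By Theorem~\ref{thm:c}, the same is true at $\hat\theta$. Let $\kappa>0$ be the
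smallest eigenvalue of $g(0)\Sigma$. The inequality $Q(\hat\theta)\le Q(\theta^*)$ then
gives
\[
\kappa|\hat v-v^*|^2\le q(\hat v-v^*)\le\delta\big(2+|\hat v|^2+|v^*|^2\big)
\le\delta\big(2+2|\hat v-v^*|^2+3|v^*|^2\big).
\]
For every $\delta\le\kappa/4$ we thus have
$|\hat v-v^*|^2\le(2\delta/\kappa)(2+3|v^*|^2)$ with probability tending to one. Hence
$\hat v-v^*\to0$ in probability. By \eqref{eq:clt} and Slutsky's lemma,
\[
\sqrt n\,D(\hat\theta-\theta_0)=\frac1{2g(0)}\Sigma^{-1}W+o_p(1)
\xrightarrow{d}N_{4p}\Big(0,\frac1{4g^2(0)}\Sigma^{-1}\Big),
\]
which is the assertion. \qed

\end{document}
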